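# On the Size of the Asymptotic Spectrum of the Optimum s-Gradient Method from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Forsythe showed that the limiting gradient directions of the optimum $s$-gradient method have between $s+1$ and $2s$ nonzero eigencomponents. We ask which of these numbers occur with positive probability. Let the matrix be positive definite with $n>s$ distinct eigenvalues. One step of the method, acting on the squared components of the normalized gradient, is shown to be $\binom{n-1}{s}$-to-one over the open simplex and to preserve volume locally in logarithmic coordinates. Consequently no invariant direction with more than $s+1$ components is stable.

If $s\le3$ or $n\le s+3$, almost every start has a limiting direction with exactly $s+1$ components. For the remaining $s$ and $n$, where the directions need not converge, we prove the same conclusion, with geometric convergence, for almost every start at which Forsythe's monotone quantity approaches its limit like $O(k^{-1/2})$. Whether slower starts can fill a set of positive measure is left open.

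## 1. Introduction and Summary.

The optimum $s$-gradient method minimizes $f(x)=\frac12x^TAx$ by restarting the conjugate-gradient method after every $s$ iterations. We count each such cycle as one step. Let $A$ be positive definite with $n>s$ distinct eigenvalues, and let $y_k$ be the normalized gradient after $k$ steps, written in a basis of eigenvectors.

Forsythe [3] proved that each limit point of $y_0,y_2,y_4,\dots$ is invariant under two steps, and that its number $m$ of nonzero components satisfies
$$s+1\le m\le 2s .$$
He called the corresponding eigenvalues an *asymptotic spectrum*, and he constructed symmetric examples with $m=2s$. Our question is whether a spectrum with $m>s+1$ is ever seen when the start is drawn at random.

For $s=1$ the two bounds coincide. Akaike [1] proved convergence of $y_{2k}$ in that case, and the stable limits and typical rates are studied in [4] and [9]. For larger $s$, Zhuk [7] proved local convergence near certain invariant directions with $s+1$ components, and Pronzato, Wynn and Zhigljavsky [5] examined $s=2$ in detail.

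The closest earlier work is that of Colbrook, Stepaniants and Townsend [2]. They proved that $y_{2k}$ converges in every nonterminating iteration when $s\le3$ or $n\le s+3$, and that convergence can fail whenever $4\le s\le n-4$. This settled Forsythe's conjecture. Their convergence theorem allows every $m$ in Forsythe's range, and their counterexamples are individual orbits.

Our starting point is theorem (3.1). It finds all the inverse images of a point under one step, and shows that the step preserves a certain volume locally. Theorem (3.5) deduces, for every $s$, that no invariant direction with $m>s+1$ is stable. This includes all of Forsythe's examples with $m>s+1$.

The main theorem (4.4) concerns Forsythe's increasing sequence $\varphi_k$ and its limit $L$. For every $A$ and $s$, almost every start with $L-\varphi_k=O(k^{-1/2})$ has even directions that converge geometrically to a limit with $m=s+1$. Convergence of the directions is not assumed. In particular, a nonconvergent drift at speed $O(1/k)$, which is the time scale of the construction in [2], can occur only from a null set of starts.

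In Sec. 5 the hypothesis on $L-\varphi_k$ is dropped for the largest spectra. Corollary (5.9) answers our question completely when $s\le3$ or $n\le s+3$, the whole range in which Forsythe's conjecture holds: almost every start has $m=s+1$.

We conjecture that the same is true when $4\le s\le n-4$. We have not proved this, because we cannot show that the starts slower than (4.4) allows form a null set. All arithmetic in this paper is exact.

## 2. The s-gradient Method as a Transformation of Weights.

Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1<\dots<\lambda_n$. If $s=1$ or $n=s+1$, then $m=s+1$ automatically, so we assume $2\le s\le n-2$.

The squares of the components of $y_k=Ax_k/\|Ax_k\|$ form a point $w^{(k)}$ of the probability simplex $W$. Let $W^0$ be the interior of $W$, and let $W^*$ consist of the points with at least $s+1$ nonzero components. For an index set $J$, let $W_J$ be the face on which $w_i=0$ for $i\notin J$. A null set of weights $w^{(0)}$ comes from a null set of vectors $x_0$, so we also call $w^{(0)}$ the *start*.

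Write $\langle g,h\rangle_w=\sum_i w_i\,g(\lambda_i)h(\lambda_i)$. For $w\in W^*$, let $P(t;w)$ be the monic orthogonal polynomial of degree $s$, and let $\varphi(w)>0$ be its squared norm. Its zeros are real and simple. One step of the method is

$$(Tw)_i=\frac{P(\lambda_i;w)^2}{\varphi(w)}\,w_i . \tag{2.1}$$

The map $T$ is rational, and it is smooth on a neighborhood of $W^*$ in the hyperplane $\sum w_i=1$. Put
$$G=T^2,\qquad P_k=P(\cdot\,;w^{(k)}),\qquad \varphi_k=\varphi(w^{(k)}),\qquad q_k=P_kP_{k+1}.$$
Then

$$y_{k+2}=(\varphi_k\varphi_{k+1})^{-1/2}\,q_k(A)\,y_k . \tag{2.2}$$

We call $w$ *invariant* if $Gw=w$.

**(2.3) Theorem** (Forsythe [3], (3.3), (3.8), (4.8), (5.1)). *$T$ maps $W^*$ into itself. We have $\varphi(Tw)\ge\varphi(w)$, with equality if and only if $w$ is invariant, and $\varphi_k$ has a finite limit $L$. Every limit point of $w^{(2k)}$ is invariant. So is every $w$ with exactly $s+1$ nonzero components.*

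Put $\delta_k=L-\varphi_k$ and $D_{k,i}=q_k(\lambda_i)-\varphi_{k+1}$. We take three relations from Lemma 2.1 of [2] and its proof. For every polynomial $g$ of degree less than $s$,

$$\sum_i w_i^{(k)}D_{k,i}^2=\varphi_{k+1}(\varphi_{k+1}-\varphi_k), \tag{2.4}$$

$$\langle P_{k+2}-P_k,\;g\rangle_{w^{(k+2)}}=-\frac1{\varphi_k\varphi_{k+1}}\sum_i w_i^{(k)}D_{k,i}^2\,P_k(\lambda_i)g(\lambda_i), \tag{2.5}$$

$$\|P_{k+2}-P_k\|=O(\varphi_{k+1}-\varphi_k). \tag{2.6}$$

Thus $P_{2k}$ and $P_{2k+1}$ tend to limits $P$ and $\tilde P$, with errors $O(\delta_{2k})$. The convergence of these polynomials is due to Zhuk [8]. Put $Q=P\tilde P$. By (2.4), every limit point of the weights is supported where $Q=L$.

**(2.7) Definition.** A start is *complete* if all its iterates lie in $W^0$. For such a start (2.2) gives $|Q(\lambda_i)|\le L$ for every $i$. The indices with $|Q(\lambda_i)|=L$ are *neutral*, and there are at least $s+1$ of them. A complete start is *regular* if it has exactly $s+1$ neutral indices.

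The other weights decay geometrically, and they can be discarded in the following sense.

**(2.8) Lemma** ([2], Lemma 3.3). *Let a complete start have neutral set $J$. For large $k$ there are points $z_k\in W_J$ with $z_{k+1}=Gz_k$ and $\|w^{(2k)}-z_k\|=O(\theta_0^k)$, where $\theta_0<1$. They have the same limit points and limiting polynomials as $w^{(2k)}$.*

We call $(z_k)$ a *shadow* of the start. For $i\in J$ the ratio $w_i^{(2k+2)}/w_i^{(2k)}$ tends to 1, so the $i$th component of $z_k$ is eventually positive. A late $z_k$ is therefore a complete start for the problem restricted to $J$, with every index neutral. Also $\varphi(z_k)=\varphi_{2k}+O(\theta_0^k)$.

The shadow of a regular start is constant, by (2.3). On its support $Q=L$, so by (2.2) the signs of those components of $y_{2k}$ are eventually fixed. Hence *for a regular start, $y_{2k}$ converges geometrically to a vector with exactly $s+1$ nonzero components.*

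## 3. Inverse Images and Volume.

Define *volume* on $W^0$ as Lebesgue measure in the $n-1$ coordinates $\log(w_i/w_b)$, $i\ne b$. It does not depend on the index $b$, and it has the usual null sets.

The eigenvalues bound $n-1$ open gaps. For a set $\sigma$ of $s$ gaps, let $W^\sigma$ be the open set of $w\in W^0$ for which $P(t;w)$ has one zero in each gap of $\sigma$.

**(3.1) Theorem.** *The set $T^{-1}(W^0)$ is the disjoint union of the $\binom{n-1}{s}$ sets $W^\sigma$. The transformation $T$ maps each of them diffeomorphically onto $W^0$, and this diffeomorphism preserves volume.*

Proof. Let $v\in W^0$. The function $\sum_i v_i/(t-\lambda_i)$ has one simple zero in each gap and no other zeros.

Suppose $Tw=v$, and let $p=P(\cdot\,;w)$. Then no $p(\lambda_i)$ vanishes, and $w_i$ is proportional to $v_i/p(\lambda_i)^2$. As $\zeta$ runs over the zeros of $p$, the quotients $p(t)/(t-\zeta)$ form a basis of the polynomials of degree less than $s$. The orthogonality conditions on $p$ are therefore equivalent to
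$$\sum_i\frac{v_i}{\lambda_i-\zeta}=0\qquad\text{for every zero }\zeta\text{ of }p .$$
Conversely, any $s$ of the $n-1$ solutions $\zeta$ define a monic $p$, and normalizing $v_i/p(\lambda_i)^2$ gives an inverse image of $v$. It depends smoothly on $v$. This proves everything except the assertion about volume.

Now drop the normalization, which does not affect $P(t;w)$. With $u_i=\log w_i$, the step becomes
$$u_i'=u_i+2\log|p(\lambda_i)| .$$
Differentiating $\langle p,g\rangle_w=0$ gives
$$\sum_i w_i\,dp(\lambda_i)\,g(\lambda_i)=-\sum_i w_i\,p(\lambda_i)\,du_i\,g(\lambda_i)\qquad(\deg g<s).$$
Let $\Gamma$ be the orthogonal projection onto the $s$-dimensional space of vectors $(\sqrt{w_i}\,g(\lambda_i))_i$ with $\deg g<s$. Let $Z=\operatorname{diag}(\sqrt{w_i}\,p(\lambda_i))$. Since $dp$ has degree less than $s$, the last equation says that $(\sqrt{w_i}\,dp(\lambda_i))_i=-\Gamma Z\,du$. Hence

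$$du'=Z^{-1}(I-2\Gamma)Z\,du . \tag{3.2}$$

The Jacobian matrix is similar to a reflection and has determinant $(-1)^s$. The map $u\mapsto u'$ commutes with translation along $(1,\dots,1)$, so the induced map on the differences $u_i-u_b$ has the same determinant. This proves the theorem.

**(3.3) Corollary.** *Almost every start is complete. The starts having some iterate in a given null set form a null set.*

Proof. By (3.1) none of the rational functions $P(\lambda_i;w)$ vanishes identically, so the $W^\sigma$ cover $W$ up to a null set. Hence $T^{-1}$ carries null sets to null sets. The boundary of $W$ is one such set.

Volume is preserved while $\varphi$ increases, so a family of orbits must keep occupying new volume. The next lemma makes this precise by the argument of Poincaré's recurrence theorem.

**(3.4) Lemma.** *Let $Y$ be a set of complete starts of positive measure. Suppose that all their even iterates lie in one $W^\sigma$ and all their odd iterates in one $W^\tau$. Then there is a $c>0$ such that*
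$$\operatorname{vol}\bigcup_{k\le l<2k}G^l(Y)\ \ge\ ck\qquad(k=1,2,\dots).$$

Proof. The invariant points form a null set. Otherwise the rational map $G$ would be the identity and $T$ would be injective, whereas $\binom{n-1}{s}>1$.

By (2.3) there are therefore a rational number $a$ and a subset $Y_0\subset Y$ of positive measure on which $\varphi(w)<a<\varphi(Tw)$. On $W^\sigma\cap T^{-1}(W^\tau)$ the map $G$ is injective and preserves volume.

If $G^lw=G^{l'}w'$ with $w,w'\in Y_0$ and $l<l'$, then $w=G^{l'-l}w'$. This gives $\varphi(w)>a$, which is false. So the sets $G^l(Y_0)$ are disjoint and have equal volume, and the lemma follows.

**(3.5) Theorem.** *Let $r$ be invariant, with support $S$ of size at least $s+2$. Then $r$ has a compact neighborhood $U$ such that almost every point of $U\cap W_S$, for the measure of that face, has an even iterate outside $U$. In particular, $r$ is not stable in the sense of Lyapunov.*

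Proof. Work in the face $W_S$. Both $r$ and $Tr$ are interior to it, so $r\in W^\sigma\cap T^{-1}(W^\tau)$ for some $\sigma,\tau$. Choose $U$ so that $U\cap W_S$ is a compact subset of this open set. It has finite volume. By (3.4), the points whose even iterates all remain in it form a null set.

By continuity, an open set of starts with all $n$ components nonzero also leaves $U$, and this set accumulates at $r$.

## 4. Asymptotic Behavior for Almost Every Start.

Instability alone does not limit the set of starts attracted to a family of invariant points. Moreover, when some weights tend to zero, the orbits have infinite volume available to them. We first remove the weights that decay geometrically, and then estimate the volume that the others can use.

The argument for the first lemma is taken from the proof of Lemma 3.3 in [2]. Write $(Gw)_i=b_i(w)w_i$, where $b_i=q_0(\lambda_i)^2/(\varphi_0\varphi_1)$ is computed from the start $w$.

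**(4.1) Lemma.** *Let $r$ be invariant with support $S$. The eigenvalues of $DG(r)$ along $W_S$ all equal 1. Its other eigenvalues are the $b_i(r)$ with $i\notin S$.*

Proof. For $i\notin S$ we have $dG_i=b_i(r)\,dw_i$, so it remains to work in $W_S$. There $b_i(r)=1$ and $DG-I=\operatorname{diag}(r)\,Db$.

For $i\in S$ the $D_{k,i}$ vanish at the start $r$, by (2.4). Hence (2.4) and (2.5) show that, for each fixed $k$, both $\varphi_{k+1}-\varphi_k$ and $P_{k+2}-P_k$ are $O(\|w-r\|^2)$. Thus $b(Gw)-b(w)=O(\|w-r\|^2)$. It follows that $Db\,(DG-I)=0$, and so $(DG-I)^2=0$.

The next lemma is a form of the absolute continuity of a stable foliation. We prove it directly, since $G$ need not be locally invertible.

**(4.2) Lemma.** *Let $N$ be a null set for the measure of the face $W_J$. The complete starts with neutral set $J$ that have a shadow lying eventually in $N$ form a null set in $W$.*

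Proof. If $J$ contains every index, then $G$ is locally invertible near the limit set and the argument below applies with $v$ absent. In general, use coordinates $w=(\xi,v)$, where $v=(w_i)_{i\notin J}$ and $\xi$ is the normalized restriction of $w$ to $J$.

For an integer $M\ge2$, let $F$ be the compact set of invariant $r$ with
$$\varphi(r)\ge 1/M,\qquad b_i(r)=1\ \ (i\in J),\qquad b_i(r)\le1-1/M\ \ (i\notin J).$$
Then $F\subset W_J$. For each start in question there is an $M$ such that its even limit points lie in $F$ and $\theta_0\le1-1/M$ in (2.8). So we may fix $M$.

Near $F$, a power $H=G^l$ has the form
$$H(\xi,v)=\bigl(h(\xi)+a(w)v,\ \Delta(w)v\bigr)$$
with smooth matrices $a$ and $\Delta$. By (4.1), $\|DH\|$ and $\|(Dh)^{-1}\|$ are $O(l^n)$ uniformly on $F$, while $\|\Delta\|\le(1-1/M)^l$ there. Fix $l$ so large that these norms are strictly less than numbers $\Lambda$, $\Lambda$, $\theta$ respectively, with
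$$\Lambda\ge2,\qquad \theta>(1-1/M)^l,\qquad \Lambda^2\theta<1 .$$
Choose $\rho>0$ so that the bounds hold within $3\rho$ of $F$. We also require that the mean of $Dh$ over any segment within $2\rho$ of a point of $F$ have an inverse of norm at most $\Lambda$.

Call $(w,z)\in W\times W_J$ a *pair* if, for all $k\ge0$, the point $H^kw=(\xi_k,v_k)$ is at distance at most $\rho$ from $F$ and $e_k=\xi_k-h^kz$ satisfies $\|e_k\|\le\rho\theta^k$. Every sufficiently late even iterate of one of our starts forms a pair with its shadow, and its $v$ is as small as we please.

For a pair, $e_{k+1}=B_ke_k+a_k$, where $B_k$ is the mean of $Dh$ over the segment from $h^kz$ to $\xi_k$ and $a_k=a(H^kw)v_k$. Since $\Lambda^k\|e_k\|\to0$,

$$e_0=-\sum_{k\ge0}B_0^{-1}\cdots B_k^{-1}a_k . \tag{4.3}$$

Take two pairs $(w,z)$ and $(w',z')$ with the same $v_0$, and put $\kappa=\|\xi_0-\xi_0'\|+\|z-z'\|$. Then
$$\|H^kw-H^kw'\|+\|h^kz-h^kz'\|\le C\Lambda^k\kappa .$$
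Indeed, each distance grows by a factor of at most $\Lambda$ per step until it first exceeds $\rho$. After that the estimate holds because $W$ is bounded.

Each $v_k$ is obtained from $v_0$ by $k$ factors $\Delta$. Comparing products one factor at a time, we find
$$\|a_k\|\le C\theta^k\|v_0\|,\qquad \|a_k-a_k'\|\le C(\Lambda\theta)^k\kappa\|v_0\|,$$
$$\|B_0^{-1}\cdots B_k^{-1}-B_0'^{-1}\cdots B_k'^{-1}\|\le C\Lambda^{2k}\kappa .$$
The constants do not depend on the pairs. By (4.3), $\|e_0-e_0'\|\le C\kappa\|v_0\|$. For small $v_0$ this is at most $\kappa/2$, and then
$$\|\xi_0-\xi_0'\|\le3\|z-z'\| .$$

We may take $N$ to be a Borel set. The points $w$ with small $v$ that are paired with a point of $N$ form a measurable set, being the projection of a Borel set. Each section $v=\text{const}$ of this set is a Lipschitz image of a subset of $N$, and so is null. Fubini's theorem and (3.3) complete the proof.

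**(4.4) Theorem.** *Let*
$$\gamma=\frac12-\frac1{2(n-s-1)} .$$
*Almost every start for which $\delta_k=o(k^{-\gamma})$ is regular. In particular, this holds for the starts with $\delta_k=O(k^{-1/2})$.*

Proof. A shadow inherits the hypothesis on $\delta_k$, and $\gamma$ does not increase when $n$ is replaced by $|J|$. Applying (4.2) to each $J$ with $|J|\ge s+2$, we reduce the theorem to the following assertion. *The complete starts with every index neutral and $\delta_k=o(k^{-\gamma})$ form a null set.* Suppose instead that they form a set $Y$ of positive measure. Put $d=n-s-1$, so that $1-2\gamma=1/d$.

*Preparation.* Regard two monic polynomials of degree $s$ and a positive number as a point $p=(P,\tilde P,c)$ of $\mathbb R^{2s+1}$, and define
$$\eta_i(p)=2\log\bigl|P(\lambda_i)\tilde P(\lambda_i)/c\bigr|\qquad(i=1,\dots,n).$$
Let $p_k=(P_{2k},P_{2k+1},\sqrt{\varphi_{2k}\varphi_{2k+1}})$ and $u_k=(\log w_i^{(2k)})_i$. By (2.2),

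$$u_{k+1}=u_k+\eta(p_k). \tag{4.5}$$

For a start in $Y$, the $p_k$ tend to a point $p_\infty$ of the set $V=\{\eta=0\}$, and $\|p_k-p_\infty\|=o(k^{-\gamma})$. The set $V$ is semialgebraic, so it is a countable union of compact smooth discs of various dimensions.

Using Egorov's theorem, discarding a fixed number of iterates, and passing to a subset of positive measure, we may assume the following.

(a) All the limits $p_\infty$ lie in one such disc $V_0$, of dimension $\nu$.

(b) $\|p_k-p_\infty\|=o(k^{-\gamma})$ uniformly on $Y$. All the segments from $p_\infty$ to $p_k$ lie in a compact neighborhood of $V_0$ on which $\eta$ is smooth.

(c) $Y$ lies in a compact subset of $W^0$ and satisfies the hypothesis of (3.4).

The last requirement can be met because $P$ and $\tilde P$ vanish at no eigenvalue.

By (c), $\varphi$ has a positive lower bound along all our orbits, so they stay in a compact subset of $W^*$. Each iterate therefore has a set $B$ of $s+1$ indices whose weights exceed a fixed positive constant.

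Fix $0<\alpha<1$, and for large $k$ put
$$\varepsilon=\alpha k^{-\gamma},\qquad \ell=k\varepsilon^2=\alpha^2k^{1/d}.$$
The constants implied below depend on neither $k$ nor $\alpha$. Cover $V_0$ by $O(\varepsilon^{-\nu})$ balls of radius $\varepsilon$ with centers in $V_0$. Fix one ball, with center $p^*$, together with a set $B$ and an index $b\in B$. We estimate the volume of the points $w^{(2l)}$, $k\le l<2k$, that belong to this $B$ and whose $p_\infty$ lies in this ball.

*The coordinates outside $B$.* Since $\gamma<\frac12$, condition (b) gives, for large $k$,
$$\sum_{j<2k}\|p_j-p_\infty\|\le k\varepsilon,\qquad \sum_{j<2k}\|p_j-p_\infty\|^2\le\ell,\qquad \ell\ge1 .$$
Expand (4.5) about $p_\infty$, and then replace $D\eta(p_\infty)$ by $D\eta(p^*)$. The replacement costs $O(\varepsilon\cdot k\varepsilon)=O(\ell)$, so

$$u_l=D\eta(p^*)\,\chi+O(\ell),\qquad \chi=\sum_{j<l}(p_j-p_\infty),\quad\|\chi\|\le k\varepsilon . \tag{4.6}$$

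Because $\eta$ vanishes on $V_0$, the rank of $D\eta(p^*)$ is at most $2s+1-\nu$.

Its $s+1$ rows indexed by $B$ are independent. To see this, vary only $P$ and $c$, which have $s+1$ parameters. Then
$$\tfrac12\,d\eta_i=\frac{dP(\lambda_i)}{P(\lambda_i)}-\frac{dc}{c}.$$
If this vanishes on $B$, the polynomial $dP-(dc/c)P$ has $s+1$ zeros, which forces $dc=0$ and $dP=0$. By compactness of $V_0$, these rows have a uniformly bounded right inverse.

The components of $u_l$ in $B$ are bounded. We may therefore change $\chi$ by $O(\ell)$ in (4.6) so that $D\eta(p^*)\chi$ vanishes on $B$. Vectors of this form fill a space of dimension at most
$$(2s+1-\nu)-(s+1)=s-\nu .$$
Hence the $d$ coordinates $\log(w_j/w_b)$, $j\notin B$, lie within $O(\ell)$ of a ball of radius $O(k\varepsilon)=O(\ell/\varepsilon)$ in a fixed subspace of dimension at most $s-\nu$. They range over a set of measure

$$O(\ell^d\,\varepsilon^{\nu-s}). \tag{4.7}$$

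*The coordinates in $B$.* Fix the $d$ coordinates just considered. The remaining $s$ ratios $w_i/w_b$ solve the linear equations
$$\sum_{i=1}^n\frac{w_i}{w_b}\,P_{2l}(\lambda_i)\,\lambda_i^j=0\qquad(j=0,\dots,s-1).$$
The matrix of this system is a Vandermonde matrix times a diagonal matrix whose entries are bounded away from zero. All the ratios are bounded above, and those in $B$ are bounded below. Finally, $P_{2l}$ lies within $2\varepsilon$ of the first polynomial of $p^*$. So the logarithms of the $s$ ratios are determined to within $O(\varepsilon)$, and they range over a set of measure $O(\varepsilon^s)$.

*Conclusion.* Multiply this by (4.7), and sum over the balls and the sets $B$. For large $k$ we obtain
$$\operatorname{vol}\bigcup_{k\le l<2k}G^l(Y)=O\bigl(\varepsilon^{-\nu}\cdot\ell^d\varepsilon^{\nu-s}\cdot\varepsilon^s\bigr)=O(\ell^d)=O(\alpha^{2d}k).$$
For small $\alpha$ this contradicts (3.4), and the theorem is proved.

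The unit vectors $y_k$ and $y_{k+2}$ have inner product $(\varphi_k/\varphi_{k+1})^{1/2}$, by (3.3) of [3]. So $\varphi_{k+1}-\varphi_k=O(\|y_{k+2}-y_k\|^2)$, and we obtain the following.

**(4.8) Corollary.** *Almost every start for which $\|y_{k+2}-y_k\|=O(k^{-3/4})$ is regular.*

## 5. Nature of the Larger Asymptotic Spectra.

We now give conditions under which slow convergence is impossible. The device of summing logarithms of weights and the polynomial $K$ below are both used in [2]. Corollary 2.3 there already excludes a surviving eigenvalue with $Q=-L$ when $m=2s$.

**(5.1) Lemma.** *Consider a complete start with every index neutral and $\delta_k>0$ for all $k$. Suppose that $w^{(2k)}$ converges to a point $r$ with $m$ nonzero components. Let $E$ be the set of $j$ with $Q(\lambda_j)=-L$. Then:*

(i) *$\sum_k (w_j^{(2k)})^{1/2}=\infty$ for some $j\in E$.*

(ii) *If $m\ge s+2$, then $m\le\min(2s,n)-2$.*

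Proof. Let $S$ be the support of $r$, and let $\tilde r=Tr$, the limit of the odd iterates. We first show that

$$\sum_{l\ge k}w_i^{(l)}D_{l,i}^2=o(\delta_k)\qquad(i\notin E). \tag{5.2}$$

By (2.2),
$$D_{l,i}\bigl(w_i^{(l+2)}-w_i^{(l)}\bigr)=w_i^{(l)}D_{l,i}^2\,\frac{q_l(\lambda_i)+\varphi_{l+1}}{\varphi_l\varphi_{l+1}}+w_i^{(l)}D_{l,i}\,\frac{\varphi_{l+1}-\varphi_l}{\varphi_l}.$$
For $i\notin E$ the first fraction tends to $2/L$. By (2.6), $D_{l,i}$ tends to zero with total variation $O(\delta_k)$ over $l\ge k$. The last terms therefore sum to $O(\delta_k^2)$. Since the weights converge on each parity, summation by parts on each parity shows that the left sides sum to $o(\delta_k)$. This proves (5.2).

For the rest of the proof $k$ is even. For $j\in E$ put
$$M_j(k)=4\bigl(w_j^{(k)}+w_j^{(k+2)}+\cdots\bigr).$$
We have $D_{l,j}^2\to4L^2$ and $w_j^{(k+1)}/w_j^{(k)}\to P(\lambda_j)^2/L$. Summing (2.4) and using (5.2) gives

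$$\delta_k=\sum_{j\in E}\bigl(L+P(\lambda_j)^2\bigr)M_j(k)+o(\delta_k). \tag{5.3}$$

In particular $E$ is not empty. Also, for every $i$,

$$\log\frac{w_i^{(k+2)}}{w_i^{(k)}}=\frac{2(q_k-Q)(\lambda_i)}{Q(\lambda_i)}+\frac{\delta_k+\delta_{k+1}}{L}+O(\delta_k^2), \tag{5.4}$$

and the right side is $O(\delta_k)$.

*Proof of* (i). By (5.4), $w_j^{(l)}$ stays within a fixed factor of $w_j^{(k)}$ for the next $\lfloor1/\delta_k\rfloor$ even values of $l$. If the series in (i) converged, we would have $(w_j^{(k)})^{1/2}=o(\delta_k)$, and hence $M_j(k)=o(\delta_k)$. By (5.3) this cannot hold for all $j\in E$.

*Proof of* (ii). Sum (2.5) on each parity, using (2.6), (5.2), and $P(\lambda_j)\tilde P(\lambda_j)=-L$ on $E$. For $\deg g<s$ we get
$$\langle P_k-P,\,g\rangle_r=\sum_{j\in E}M_j(k)P(\lambda_j)g(\lambda_j)+o(\delta_k),$$
$$\langle P_{k+1}-\tilde P,\,g\rangle_{\tilde r}=-\sum_{j\in E}M_j(k)P(\lambda_j)g(\lambda_j)+o(\delta_k).$$

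The weights in $E$ tend to zero, so $\sum\delta_k$ diverges by (5.4). Sum (5.3), (5.4) and the last two relations over even $k\le k'$. Divide by the corresponding sum of the $\delta_k$, and let $k'\to\infty$ along a subsequence on which the quotients converge.

The $M_j$ yield numbers $\alpha_j\ge0$, not all zero. The differences $P_k-P$ and $P_{k+1}-\tilde P$ yield polynomials $p$ and $\tilde p$ of degree less than $s$, with

$$\langle p,g\rangle_r=\sum_{j\in E}\alpha_jP(\lambda_j)g(\lambda_j)=-\langle\tilde p,g\rangle_{\tilde r}\qquad(\deg g<s). \tag{5.5}$$

Put $X=\tilde Pp+P\tilde p$, which has degree less than $2s$. The logarithms of the weights are bounded on $S$ and bounded above on $E$. The sums of the $\delta_k$ and of the $\delta_{k+1}$ differ by a bounded amount. Thus (5.4) gives

$$X(\lambda_i)=-1\quad(i\in S),\qquad X(\lambda_j)\ge1\quad(j\in E). \tag{5.6}$$

The rest is algebra. Let $\Pi(t)=\prod_{i\in S}(t-\lambda_i)$ and $\omega_i=r_iP(\lambda_i)=\tilde r_i\tilde P(\lambda_i)$. By orthogonality, the expansion of $\sum\omega_i/(t-\lambda_i)$ at infinity begins with $Lt^{-s-1}$. This sum therefore equals $LK/\Pi$, where $K$ is monic of degree $m-s-1\ge1$. Comparing residues, we have
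$$\sum_{i\in S}\frac{\omega_i\,g(\lambda_i)}{t-\lambda_i}=\frac{LK(t)g(t)}{\Pi(t)}\qquad(\deg g\le s).$$

Since $r_i=\omega_i\tilde P(\lambda_i)/L$, the numerator polynomial associated with $P$ is
$$N(t)=\sum_{i\in S} r_i\,\frac{P(t)-P(\lambda_i)}{t-\lambda_i}=\frac{K(t)\,(Q(t)-L)}{\Pi(t)} .$$
By symmetry it is also the numerator polynomial of $\tilde P$. The residues of $N/P$ and of $N/\tilde P$ are Gauss quadrature weights, and hence positive [6]. Consequently the zeros of $N$ are real and simple, and *at each of them $P$ and $\tilde P$ both have the sign opposite to that of $N'$.*

In the first equality of (5.5) take
$$g(\lambda)=\frac{P(\lambda)-P(t)}{(\lambda-t)P(t)} .$$
In the second take the same expression with $\tilde P$ in place of $P$, and call it $\tilde g$. By (5.6), $p/P+\tilde p/\tilde P=-1/L$ on $S$. Hence
$$\langle p,g\rangle_r+\langle\tilde p,\tilde g\rangle_{\tilde r}=-\frac{LK}{\Pi}\Bigl(\frac pP+\frac{\tilde p}{\tilde P}\Bigr)-\frac K\Pi ,$$
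where the right side is evaluated at $t$. Computing the left side from (5.5), we arrive at

$$\sum_{j\in E}\frac{\alpha_j}{t-\lambda_j}\left(\frac{P(\lambda_j)^2}{P(t)}+\frac{L}{\tilde P(t)}\right)=\frac{K(t)}{Q(t)}\cdot\frac{LX(t)+Q(t)}{\Pi(t)} . \tag{5.7}$$

The last factor is a polynomial, by (5.6).

Let $t$ be a zero of $K$. It is a zero of $N$, so $Q(t)>0$ and all the parentheses on the left of (5.7) have one sign. The right side vanishes. Hence $E$ has eigenvalues on both sides of $t$, and $m\le n-2$.

If $m=2s$, then (5.6) gives $X\equiv-1$ and also $X\ge1$ on $E$, which is impossible.

If $m=2s-1$, write $X=-1+\beta\Pi$ and $Q=L+(t-a)\Pi$. For $j\in E$ we have $\Pi(\lambda_j)=2L/(a-\lambda_j)$. So (5.6) shows that $\beta\neq0$ and that every $a-\lambda_j$ has the sign of $\beta$. Now $N=(t-a)K$, so $P(a)$ and $\tilde P(a)$ have the sign opposite to that of $N'(a)=K(a)\ne0$. At $t=a$ the left side of (5.7) therefore has the sign of $-\beta K(a)$, while the right side equals $\beta K(a)$. This contradiction shows that $m\le2s-2$, and the lemma is proved.

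**(5.8) Theorem.** *For almost every start, both of the following hold.*

(i) *If $\sum_k\|y_{k+2}-y_k\|<\infty$, then the start is regular.*

(ii) *If $y_{2k}$ converges to a vector with $m$ nonzero components, then either $m=s+1$ or $m\le\min(2s,n)-2$.*

Proof. Take a complete start that violates (i) or (ii). It is not regular, and its even weights converge. Its shadow converges to the same limit in the face $W_J$, where every index is neutral.

If (i) is violated, then (2.2) gives $(w_j^{(k)})^{1/2}\le\|y_{k+2}-y_k\|$ for $j\in E$ and large $k$. Conclusion (i) of (5.1) then fails for the shadow, which is geometrically close to $w^{(2k)}$. If (ii) is violated, conclusion (ii) of (5.1) fails for the shadow, since $|J|\le n$.

In either case the shadow must have $\varphi(z_k)=L$ from some index on. Hence $\delta_k$ decays geometrically for the original start. By (4.4), the starts with this property that are not regular form a null set.

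The hypothesis in (i) is the criterion by which Forsythe proposed to prove convergence, (3.15) of [3]. Outside a null set, it can hold only when the asymptotic spectrum has the least possible size.

**(5.9) Corollary.** *Let $s\le3$ or $n\le s+3$. For almost every start, $y_{2k}$ converges to a vector with exactly $s+1$ nonzero components.*

Proof. In these cases $y_{2k}$ converges in every nonterminating iteration, by Theorems 1.1(i) and 1.2(i) of [2]. Since $\min(2s,n)-2\le s+1$, the result follows from (5.8)(ii).

## 6. Multiple and Zero Eigenvalues.

Let $A$ be positive semidefinite with $n$ distinct nonzero eigenvalues of any multiplicities. Take $w_i$ to be the squared length of the projection of the normalized gradient on the $i$th of the corresponding eigenspaces. As in Sec. 5 of [3], these weights obey (2.1), and each projection keeps its direction up to sign.

The map $x_0\mapsto w^{(0)}$ is a submersion wherever all $n$ projections are nonzero, so inverse images of null sets are null. The statements about almost every start therefore hold for such $A$, with Lebesgue measure on $x_0$. They hold with probability one whenever $x_0$ is drawn from a distribution with a density.
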